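# Statistical learning with indirect observations through an unknown operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule $g$ must be chosen in a class $\mathcal G$ so as to minimize $\mathbb E\,\ell(g(X),Y)$, but the $n$ training inputs have passed through a Markov operator $A$. Loustau (2012) proved fast rates for this problem when $A$ is known, and left open the adaptation to $A$ and to the smoothing parameter. We let $A$ be unknown, singular functions included, and accessible only through $m$ unlabeled calibration pairs. For mildly ill-posed operators with bounded kernel, we construct an estimator that adapts to the operator, to the regularity of the densities and to the Bernstein parameter. We prove a matching lower bound, whatever the relative size of $n$ and $m$. Above an explicit calibration size, the known-operator rate is attained without logarithmic loss, and it is improved when the densities are smooth enough. For rough densities a new regime appears, where the minimax risk is a power of $m$ times a factor of order $\exp(-c\sqrt{\log m})$.

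## 1. Introduction

The distortion introduced by a medical scanner is rarely known in advance. It is measured by imaging phantoms, which are objects of known content that carry no diagnosis. The statistician then holds two samples, one with labels and distorted inputs, the other with exact and distorted inputs but no labels. We study how well one can learn from these two samples. The model has three ingredients:

- a pair $(X,Y)$ of unknown law $P$, where $Y$ belongs to a finite set $\mathcal Y$ and $X$ has density $f_y$ given $Y=y$, with respect to a probability measure $\nu$;
- an unknown Markov operator $A$, and $n$ independent observations $(Z_i,Y_i)$, where $Z_i$ has density $Af_y$ given $Y_i=y$;
- an independent calibration sample $(X_i',Z_i')$, $i\le m$, where $X_i'\sim\nu$ and $Z_i'$ is the output of $A$ for the input $X_i'$.

By convention, $m=\infty$ means that $A$ is known. We put $\bar n=n\wedge m$. Given a loss $\ell$ with values in $[0,1]$ and a class $\mathcal G$, let $g^*$ minimize $R(g)=\mathbb E\,\ell(g(X),Y)$ over $\mathcal G$. An estimator $\hat g\in\mathcal G$ is judged by its excess risk $\mathcal E(\hat g)=R(\hat g)-R(g^*)$.

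With direct observations, empirical risk minimization has rate $n^{-\kappa/(2\kappa+\rho-1)}$, where $\kappa$ is the Bernstein parameter and $\rho$ the complexity parameter (Koltchinskii, 2006). Loustau (2012, 2013) extended this to a known operator; we follow the numbering of the 2012 version. His Theorem 1 gives the bound $(c(\lambda)/\sqrt n)^{2\kappa/(2\kappa+\rho-1)}$, where $c(\lambda)$ is the Lipschitz constant of a regularized inverse of $A$ whose bias is small enough. For singular values of order $k^{-\beta}$ and densities of regularity $\gamma$, his Theorem 3 turns this into
$$n^{-\frac{\kappa\gamma}{\gamma(2\kappa+\rho-1)+(2\kappa-1)\beta}}.\tag{1.1}$$
He conjectures that (1.1) is minimax, and asks for procedures that adapt to $A$ and to $\lambda$. For a known noise law, Loustau and Marteau (2015) give lower bounds for the hard loss, and Chichignoud and Loustau (2014) select $\lambda$ in clustering at a logarithmic cost. Adaptation to the operator is raised again as an open problem in Loustau and Marteau (2013).

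Unknown operators have been studied for other targets. Cavalier and Hengartner (2005) assume that the singular functions are known. Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) do not, and estimate the whole function in Gaussian models. In our notation their $L_2$ rate is $\bar n^{-\gamma/(2\gamma+2\beta+1)}$. Plugging such a bound into the risk makes no use of the complexity of $\mathcal G$, and does not give (1.1) in general. Breunig and Johannes (2016) estimate one linear functional in instrumental regression, for regularity above $3/2$.

Our result is expressed through the quantities
$$\alpha=1\wedge\frac{2\gamma\rho}{2\kappa-1},\qquad p=\frac{2\kappa\gamma}{2\kappa-1},\qquad r_1=\bar n^{-\frac{p}{2\beta+2\gamma+\alpha}},\qquad r_0=m^{-\frac{p}{2\beta+1}}.\tag{1.2}$$
We prove that the minimax excess risk, for the least favorable class $\mathcal G$, is bounded above and below by expressions of the form
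$$C\,(r_0\vee r_1)\exp\Big(-c\sqrt{\log_+(r_0/r_1)}\Big),\tag{1.3}$$
with positive constants $c,C$ that differ in the two bounds. The upper bound is attained adaptively. When $m\ge n$ and $2\gamma\rho\le2\kappa-1$, the rate $r_1$ is exactly (1.1). When $m\ge n$ and $2\gamma\rho>2\kappa-1$, it is polynomially faster. The rate $r_0$ and the exponential factor have no counterpart for a known operator.

Section 2 constructs the empirical risk and states a general upper bound. Section 3 derives the adaptive rates and the lower bound. Section 4 explains how the complexity of $\mathcal G$ is controlled, and Section 5 concludes. The proofs are in Section 6.

## 2. General Upper Bound

Let $\tilde\nu$ be a probability measure on the space of the observations $Z_i$. We fix an orthonormal basis $(\phi_k)$ of $L_2(\nu)$ and an orthonormal system $(\psi_k)$ of $L_2(\tilde\nu)$ such that, for all $D\ge1$,
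$$\sup_x\sum_{k\le D}\phi_k(x)^2\le BD,\qquad \sup_z\sum_{k\le D}\psi_k(z)^2\le BD.\tag{2.1}$$
Trigonometric and wavelet bases satisfy (2.1). Let $V_D,\tilde V_D$ be the spans of the first $D$ functions, and $\Pi_D,\tilde\Pi_D$ the orthogonal projections onto them. Put $\Lambda\phi_k=k^\beta\phi_k$ and $\|u\|_s^2=\sum_k k^{2s}\langle u,\phi_k\rangle^2$. Norms without index are $L_2$ or operator norms, and $u\otimes v$ is the operator with kernel $u(z)v(x)$.

**Definition 1.** For $\beta>1/2$ and $Q\ge1$, the class $\mathcal A(\beta,Q)$ consists of the operators $Au(z)=\int a(z,x)u(x)\,\nu(dx)$ such that each $a(\cdot,x)$ is a probability density bounded by $Q$ and, for all $u$ and $D$,
$$Q^{-1}\|u\|_{-\beta}\le\|Au\|\le Q\|u\|_{-\beta},\qquad \|Au-\tilde\Pi_DAu\|\le QD^{-\beta}\|u\|.$$

These inequalities hold if $A\phi_k=b_k\psi_k$ with $|b_k|\asymp k^{-\beta}$, which is the setting of (1.1). Here $A$ need not be diagonal. The restriction $\beta>1/2$ is forced by the boundedness of the kernel, which makes $A$ Hilbert–Schmidt.

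Put $J=\lceil4Q^4\rceil$. For $u\in V_D$ we have $\|Au-\tilde\Pi_{JD}Au\|\le QJ^{-\beta}\|u\|_{-\beta}$, and $J^\beta\ge2Q^2$. Therefore
$$\frac{\|u\|_{-\beta}}{2Q}\le\|\tilde\Pi_{JD}Au\|\le Q\|u\|_{-\beta}\quad(u\in V_D),\qquad \|Au\|\le QD^{-\beta}\|u\|\quad(u\perp V_D).\tag{2.2}$$

We regard $\ell(g)=(\ell(g(\cdot),y))_y$ and $F=(F_y)_y$, where $F_y=\mathbb P(Y=y)f_y$, as elements of the Hilbert space $L_2(\nu)^{\mathcal Y}$. Thus $R(g)=\langle\ell(g),F\rangle$. Our assumptions are the following.

**(A)** $A\in\mathcal A(\beta,Q)$.

**(R)** $\|f_y\|_\gamma\le L$ for all $y$, where $0<\gamma\le\bar\gamma$.

**(M)** $\|\ell(g)-\ell(g^*)\|^2\le\kappa_0\,\mathcal E(g)^{1/\kappa}$ for all $g\in\mathcal G$, where $\kappa\ge1$.

**(C)** For all $\varepsilon>0$, the set $\{\ell(g):g\in\mathcal G\}$ is covered by at most $\exp(C_0\varepsilon^{-2\rho})$ balls of radius $\varepsilon$, where $0<\rho<1$.

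Assumption (M) is the Bernstein condition used for (1.1), up to a constant depending on $\min_y\mathbb P(Y=y)$. Assumption (C) concerns ordinary metric entropy and does not involve $A$.

We now construct the empirical risk. Put $q=3\log\bar n$, and call an integer $N$ *admissible* if $q\le N\le (n/q^2)\wedge(\sqrt m/q)$. Define $\vartheta$ and $\theta>0$ by
$$\vartheta=1-\frac1{4Q^4}=e^{-\theta(\beta+\bar\gamma+1)}.$$
For an admissible $N$, let $T=\lceil\theta^{-1}\log N\rceil$, $c_\theta=(1-e^{-\theta})/2$ and
$$d_j=Ne^{-\theta(T-j)},\quad D_j=\lceil d_j\rceil,\quad n_j=\lfloor c_\theta nd_j/N\rfloor,\quad m_j=\lfloor c_\theta md_j/N\rfloor.$$
To each step $j=1,\dots,T$ we assign a batch of $n_j$ labeled observations and two batches of $m_j$ calibration pairs. Since $\sum_jd_j\le N/(2c_\theta)$, all batches can be taken disjoint.

Let $\Phi_j(x)=\sum_{k\le D_j}\phi_k(x)\phi_k$ and $\Psi_j(z)=\sum_{k\le JD_j}\psi_k(z)\psi_k$, and fix $y$. Let $\hat\mu_j$ be the average of $\mathbf 1\{Y_i=y\}\Psi_j(Z_i)$ over the labeled batch. Let $\hat A_j$ and $\check A_j$ be the averages of $\Psi_j(Z_i')\otimes\Phi_j(X_i')$ over the two calibration batches. These are unbiased estimators of
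$$\mu_j=\tilde\Pi_{JD_j}AF_y\qquad\text{and}\qquad A_j=\tilde\Pi_{JD_j}A|_{V_{D_j}}.$$
If $m=\infty$, take $\hat A_j=\check A_j=A_j$. Starting from $\hat u_0=0$, set
$$\hat u_j=\hat u_{j-1}+Q^{-2}\Lambda^2\check A_j^*\big(\hat\mu_j-\hat A_j\hat u_{j-1}\big),\qquad \hat F_{N,y}=\hat u_T.\tag{2.3}$$
Finally, let $\hat g_N$ minimize $\langle\ell(g),\hat F_N\rangle$ over $\mathcal G$ up to an error $1/\bar n$. By (C), it can be chosen measurably in a countable subset of $\mathcal G$.

Recursion (2.3) is a preconditioned Landweber iteration (Egger and Neubauer, 2005), run on growing spaces as in cascadic multigrid (Bornemann and Deuflhard, 1996). No estimated matrix is inverted, and each occurrence of $A$ uses fresh data. The idea of estimating without bias a polynomial that approximates an inverse appears in Kong and Valiant (2018), and is related to the higher-order estimators of Robins et al. (2008).

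Let $N_0=m^{1/(2\beta+1)}$ and
$$s_N=\frac{N^\beta}{\sqrt{\bar n}}\exp\big(C_1\log_+^2(N/N_0)\big),\tag{2.4}$$
where $C_1$ is the constant of Lemma 1 below. Throughout, $c$ and $C$ denote positive constants depending only on $|\mathcal Y|$ and on the parameters in the assumptions. The same holds for the threshold in "$\bar n$ large enough".

**Theorem 1.** *Assume (A), (R), (M) and (C), and let $\bar n$ be large enough. With probability at least $1-1/\bar n$, we have $\mathcal E(\hat g_N)\le C\,\mathcal B(N)$ for all admissible $N$, where*
$$\mathcal B(N)=\big(N^{-\gamma}+s_N\sqrt q\big)^{\frac{2\kappa}{2\kappa-1}}+\min\Big\{s_N^{\frac{2\kappa}{2\kappa+\rho-1}},\ \big(s_N\sqrt N\big)^{\frac{2\kappa}{2\kappa-1}}\Big\}.$$
*Moreover $\mathbb E\,\mathcal E(\hat g_N)\le C\,\mathcal B(N)$.*

For $m\ge n$ and $N\le N_0$, we have $s_N=c(N)/\sqrt n$, where $c(N)=N^\beta$ is the Lipschitz constant of spectral cut-off. The first entry of the minimum is then the bound of Loustau's Theorem 1, obtained without knowing $A$. The term $N^{-\gamma}$ is the bias. The term $s_N\sqrt q$ is absorbed by the minimum as soon as $s_N$ decreases like a power of $\bar n$.

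The threshold $N_0$ has a simple meaning. On $V_N$, the smallest singular value of $A$ is of order $N^{-\beta}$, while the calibration error in operator norm is roughly $\sqrt{N/m}$. The two meet at $N_0$. Theorem 1 remains valid beyond that point, at the price of the exponential factor in (2.4).

## 3. Applications

### 3.1. Adaptive rates

The best $N$ in Theorem 1 depends on $\gamma$ and $\kappa$, and (2.3) uses $\beta$. None of these parameters needs to be known.

**Theorem 2.** *Let $1/2<\beta_-\le\beta_+$. There is an estimator $\hat g$, depending only on the data, on $\ell$, $\mathcal G$, the two systems of functions, and $(B,Q,L,\beta_-,\beta_+,\bar\gamma,C_0,\rho)$, with the following property. If (A), (R), (M) and (C) hold for some $\beta\in[\beta_-,\beta_+]$, $\gamma\in(0,\bar\gamma]$, $\kappa\ge1$ and $\kappa_0>0$, then for $\bar n$ large enough,*
$$\mathbb E\,\mathcal E(\hat g)\le C\,(r_0\vee r_1)\exp\Big(-c\sqrt{\log_+(r_0/r_1)}\Big).$$

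The estimator is described in Section 6.2. In the spirit of Lepski (1990), it looks for the largest regularity compatible with all the $\hat F_N$.

A plug-in argument based on the $L_2$ rate would give $\bar n^{-p/(2\beta+2\gamma+1)}$. Theorem 2 is polynomially faster whenever $\alpha<1$. When $2\gamma\rho>2\kappa-1$ it coincides with that rate, which is then faster than (1.1). For instance, if $m\ge n$, $\kappa=\beta=1$, $\rho=1/2$ and $\gamma=4$, the exponent $4/7$ in (1.1) becomes $8/11$.

### 3.2. Lower bound

For the lower bound we need the model to contain one well-behaved operator.

**(S)** We have $\phi_1\equiv1$ and $L>1$. Some $A_0\in\mathcal A(\beta,Q/2)$ has a kernel bounded below by $a_*>0$ and satisfies $A_0\phi_k=b_k\psi_k$. For each $D\ge2$ there is a set of at most $D^B$ points such that $\|u\|_\infty\le B\max|u|$ for all $u\in V_D$, the maximum being taken over this set. The same holds for $\tilde V_D$.

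On the circle with the trigonometric basis, (S) holds for every $\beta>1/2$ if $B$ and $Q$ are large. Take for $A_0$ the convolution with $1+\epsilon\sum_{j\ge1}\varepsilon_jj^{-\beta}\cos(2\pi jx)$, where $(\varepsilon_j)$ is the Rudin–Shapiro sequence and $\epsilon$ is small. The series converges uniformly by Abel summation. The last condition in (S) follows from Bernstein's inequality for trigonometric polynomials.

**Theorem 3.** *Let $\beta>1/2$, $\gamma>0$, $\kappa\ge1$, $0<\rho<1$, and assume (S). Take $\mathcal Y=\{0,1\}$ and $\ell(t,y)=|t-y|\wedge1$. There is a class $\mathcal G$, independent of $n$ and $m$, which satisfies (C) for some $C_0$ and is such that, for $\bar n$ large enough,*
$$\inf_{\hat g\in\mathcal G}\ \sup_{(P,A)}\ \mathbb E\,\mathcal E(\hat g)\ge c\,(r_0\vee r_1)\exp\Big(-C\sqrt{\log_+(r_0/r_1)}\Big).$$
*The supremum is over the pairs satisfying (A), (R) and (M) with $\kappa_0=24$. If $m=\infty$, it may be restricted to $A=A_0$.*

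**Corollary 1.** *In the setting of Theorem 3, let $n,m\to\infty$.*

1. *For a known operator, the minimax risk is of order $n^{-p/(2\beta+2\gamma+\alpha)}$. Hence, under (C), the rate (1.1) is minimax if and only if $2\gamma\rho\le2\kappa-1$.*
2. *For an unknown operator, this order is attainable if and only if*
$$m\gtrsim n\vee n^{\frac{2\beta+1}{2\beta+2\gamma+\alpha}}.$$
3. *If $m=n$ and $2\gamma+\alpha<1$, the minimax risk is $n^{-p/(2\beta+1)}\exp(-\Theta(\sqrt{\log n}))$.*

Indeed, (1.3) equals $Cr_1xe^{-c\sqrt{\log x}}$ with $x=1\vee(r_0/r_1)$. This function of $x$ is continuous and positive on $[1,\infty)$, and tends to infinity. The three claims therefore follow from Theorems 2 and 3.

### 3.3. Errors in variables with an unknown distortion

On the $d$-dimensional torus, let $Z=\varphi(X)+\epsilon$, where $\varphi$ is an unknown smooth diffeomorphism. Suppose that the noise has an unknown bounded density, with Fourier coefficients of modulus comparable to $(1+|k|)^{-b}$. Transport by $\varphi$ is an isomorphism of $L_2$ and of the Sobolev space of order $-b$. Thus (A) holds with $\beta=b/d$ for the trigonometric basis ordered by frequency, although the singular functions of $A$ depend on $\varphi$.

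Densities of Sobolev regularity $s$ satisfy (R) with $\gamma=s/d$. If $s\ge d/2$, then $r_0\le r_1$. In that case Theorem 2 gives the rate (1.1), or a better one, as soon as $m\ge n$.

## 4. Complexity with an estimated operator

Loustau's theorem assumes a bound on the modulus of continuity of an empirical process. Our criterion is not an empirical mean, since it is a polynomial of degree of order $\log N$ in the estimated operators. We compare it instead with Gaussian white noise, in all seminorms at once. Write $|||\xi|||=(\mathbb E|\xi|^q)^{1/q}$ for a real random variable $\xi$, and let $G_N$ be a standard Gaussian vector of $V_N$.

**Lemma 1.** *Assume (A) and (R), and let $\bar n$ be large enough. There are constants $C,C_1$, depending only on $(B,Q,L,\beta,\bar\gamma)$, such that for every admissible $N$, every $y$ and every seminorm $S$ on $V_N$,*
$$\|\mathbb E\hat F_{N,y}-F_y\|\le CN^{-\gamma},\qquad |||S(\hat F_{N,y}-\mathbb E\hat F_{N,y})|||\le Cs_N\,|||S(G_N)|||.$$
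*Of (A), only the bound $a\le Q$ and (2.2) for $D\le N$ are used.*

The seminorms relevant to learning are
$$S_\delta(u)=\sup\big\{|\langle\ell(g)-\ell(g'),u\rangle|:\ g,g'\in\mathcal G,\ \|\ell(g)-\ell(g')\|\le\delta\big\}.$$
Let $\mathcal D$ be the set of integer powers of two in $[1/\bar n,\,2|\mathcal Y|^{1/2}]$, and put
$$\omega_N(\delta)=\min(\delta^{1-\rho},\delta\sqrt N)+\delta\sqrt q.$$

**Corollary 2.** *Assume also (C). There is a constant $C_2$, depending only on $(B,Q,L,\beta,\bar\gamma,C_0,\rho,|\mathcal Y|)$, such that with probability at least $1-1/\bar n$, for all admissible $N$ and all $\delta\in\mathcal D$,*
$$S_\delta(\hat F_N-F)\le C_2\big\{\delta N^{-\gamma}+s_N\,\omega_N(\delta)\big\}.\tag{4.1}$$

The modulus condition is thus a consequence of the entropy of the original loss class, and no bracketing is needed.

## 5. Conclusion

Knowledge of the operator can be replaced by an unlabeled calibration sample, and Corollary 1 gives the size that is necessary and sufficient for this to cost nothing in rate. The smoothing parameter can be chosen from the data at no further cost. This answers two of the three adaptation questions of Loustau (2012) in his general compact operator setting, for bounded kernels. The third question, the selection of $\mathcal G$, is not treated.

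Our results have some limits. The lower bound holds for a least favorable class, and particular losses or smaller families of operators may allow faster rates. We have not identified the constant in the exponential of (1.3). Unbounded kernels, anisotropic noise on $\mathbb R^d$ and an unknown calibration design are not covered.

## 6. Proofs

Besides Dudley's entropy bound, Gaussian concentration and the inequalities of Hoeffding, McDiarmid, Pinsker and Fano, we use two results on random matrices.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let $M_i$ be independent positive semidefinite $D\times D$ matrices with $\|M_i\|\le b$ and $\|\sum_i\mathbb EM_i\|\le v$. Then
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le De^{-t/b}\qquad\text{for }t\ge e^2v.\tag{6.1}$$

*Sign matrices* (Vershynin, 2018, Theorem 4.6.1). If $M$ is a $K\times H$ matrix of independent uniform signs and $H\le K$, then with probability at least $1-2e^{-H}$,
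$$\|K^{-1}M^\top M-I\|\le C\sqrt{H/K}.\tag{6.2}$$

We write $N_1=\bar n^{1/(2\beta+2\gamma+\alpha)}$ and $\Delta=\log_+(N_1/N_0)$. Then
$$r_0\vee r_1=(N_0\wedge N_1)^{-p},\qquad\log_+(r_0/r_1)=p\Delta,\qquad\Delta\le\log m.$$

### 6.1. Proof of Theorem 1

*Proof of Corollary 2.* Fix $y$, and let $S$ be the restriction of $S_\delta$ to the $y$-th copy of $V_N$. The differences $\ell(g)-\ell(g')$ have entropy at most $2C_0(\varepsilon/2)^{-2\rho}$, and projection does not increase it. Dudley's bound gives $\mathbb ES(G_N)\le C\delta^{1-\rho}$, and Cauchy–Schwarz gives $\mathbb ES(G_N)\le\delta\sqrt N$. Since $S$ is $\delta$-Lipschitz, Gaussian concentration yields $|||S(G_N)|||\le C\omega_N(\delta)$.

Summing over $y$ and applying Lemma 1, we get $|||S_\delta(\hat F_N-F)|||\le C\{\delta N^{-\gamma}+s_N\omega_N(\delta)\}$. By Markov's inequality, (4.1) with $C_2=eC$ fails with probability at most $e^{-q}=\bar n^{-3}$ for each pair $(N,\delta)$. There are at most $C\bar n\log\bar n$ pairs. ∎

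**Lemma 2.** *Assume (R) and (M). Let $N$ be admissible, and let $u$ satisfy $S_\delta(u-F)\le7C_2\{\delta N^{-\gamma}+s_N\omega_N(\delta)\}$ for all $\delta\in\mathcal D$. If $g$ minimizes $\langle\ell(g),u\rangle$ up to $1/\bar n$, then $\mathcal E(g)\le C\mathcal B(N)$.*

*Proof.* We have $\mathcal B(N)\ge1/\bar n$, because $s_N\ge\bar n^{-1/2}$ and $2\kappa/(2\kappa-1)\le2$. Put $h=\ell(g)-\ell(g^*)$. If $\|h\|<1/\bar n$, then $\mathcal E(g)=\langle h,F\rangle\le L/\bar n$. Otherwise, choose $\delta\in\mathcal D$ with $\|h\|\le\delta\le2\|h\|$. Then
$$\mathcal E(g)\le\frac1{\bar n}+S_\delta(u-F)\le\frac1{\bar n}+C\delta\big(N^{-\gamma}+s_N\sqrt q\big)+Cs_N\min(\delta^{1-\rho},\delta\sqrt N).$$
One of the three terms is at least $\mathcal E(g)/3$. Substituting the bound $\delta\le2\sqrt{\kappa_0}\,\mathcal E(g)^{1/(2\kappa)}$ from (M), and solving for $\mathcal E(g)$, gives the claim. ∎

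*Proof of Theorem 1.* Apply Lemma 2 to $u=\hat F_N$ on the event of Corollary 2. Its complement contributes at most $1/\bar n\le\mathcal B(N)$ to the expectation. ∎

### 6.2. Proof of Theorem 2

**Step 1: the best resolution.** Choose $c\le1$ with $C_1c^2\le1/4$, and let $N=\lfloor(N_0\wedge N_1)e^{c\sqrt\Delta}\rfloor$. Then
$$\log(N/N_1)\le-\Delta+\sqrt\Delta\le\frac{1-\Delta}2,\qquad C_1\log_+^2(N/N_0)\le\frac\Delta4.$$
The integer $N$ is at least a fixed positive power of $\bar n$. It is at most $e^{1/2}n^{1/(2\beta)}$, and at most $m^{1/(2\beta+1)}e^{\sqrt{\log m}}$. Since $\beta>1/2$, it is admissible for large $\bar n$, and $q\le N^\alpha$. Moreover
$$s_NN^{\gamma+\alpha/2}=(N/N_1)^{\beta+\gamma+\alpha/2}\exp\big(C_1\log_+^2(N/N_0)\big)\le C.$$

The first term of $\mathcal B(N)$ is therefore at most $CN^{-p}$. If $\alpha<1$, then $\gamma+\alpha/2=\gamma(2\kappa+\rho-1)/(2\kappa-1)$, and the first entry of the minimum is at most $CN^{-p}$. If $\alpha=1$, the second entry is. Hence
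$$\min_{N\text{ admissible}}\mathcal B(N)\le C(N_0\wedge N_1)^{-p}e^{-cp\sqrt\Delta}.\tag{6.3}$$

**Step 2: unknown $\gamma$ and $\kappa$.** Suppose first that $\beta$ is known. Fix a dense sequence in $L_2(\nu)^{\mathcal Y}$. For $\gamma'\in q^{-1}\mathbb Z\cap[0,\bar\gamma]$, let $\mathcal C(\gamma')$ be the set of its terms $u$ such that
$$S_\delta(u-\hat F_N)\le2C_2\{\delta N^{-\gamma'}+s_N\omega_N(\delta)\}\quad\text{for all admissible }N\text{ and all }\delta\in\mathcal D.$$
These sets decrease with $\gamma'$. Take the largest $\gamma'$ for which $\mathcal C(\gamma')$ is nonempty, and let $\tilde F$ be the first element of that set. Put $\tilde F=0$ if all the sets are empty. Let $\hat g$ minimize $\langle\ell(g),\tilde F\rangle$ up to $1/\bar n$.

Let $\gamma_0=\lfloor q\gamma\rfloor/q$. On the event of Corollary 2, every term close enough to $F$ belongs to $\mathcal C(\gamma_0)$. Hence $\tilde F\in\mathcal C(\gamma_0)$. Since $N^{-\gamma_0}\le eN^{-\gamma}$ and $2e+1\le7$, the triangle inequality shows that $\tilde F$ satisfies the hypothesis of Lemma 2 for every admissible $N$. Thus $\mathbb E\,\mathcal E(\hat g)\le C\min_N\mathcal B(N)$, and (6.3) gives the result.

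**Step 3: unknown $\beta$.** If $m=\infty$, then $\beta$ is determined by the known operator. Otherwise, set aside half of the calibration sample and let $D=\lceil m^{1/(4\beta_++4)}\rceil$. Let $\hat b$ be the norm of the average, over this half, of the vectors $\phi_D(X_i')\sum_{k\le JD}\psi_k(Z_i')\psi_k$.

These vectors have norm at most $CD$. By (2.2), their mean has norm between $D^{-\beta}/(2Q)$ and $QD^{-\beta}$. By McDiarmid's inequality, with probability at least $1-1/m$, the average is within $CD\sqrt{\log m/m}\le D^{-\beta}/(4Q)$ of the mean.

Let $\hat\beta$ be the point of $[\beta_-,\beta_+]$ closest to $-\log\hat b/\log D$. On the above event, $|\hat\beta-\beta|\le\log(4Q)/\log D$, so that $k^{|\hat\beta-\beta|}\le(4Q)^{4\beta_++4}$ for all $k\le m$. Consequently (2.2) holds in all dimensions up to $m$, with $\hat\beta$ and $Q'=Q(4Q)^{4\beta_++4}$ in place of $\beta$ and $Q$. The corresponding increase of $J$ preserves these inequalities.

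Conditionally on the first half, apply Step 2 with $(\hat\beta,Q')$ to the remaining data. This is justified by the last sentence of Lemma 1, and all constants are uniform over $[\beta_-,\beta_+]$. Replacing $(\beta,m)$ by $(\hat\beta,\lceil m/2\rceil)$ changes $\log N_0$, $\log N_1$ and $\sqrt\Delta$ by bounded amounts, so (6.3) keeps its order. The exceptional event contributes at most $1/m\le1/\bar n$. ∎

### 6.3. Proof of Theorem 3

We hide the coordinates of $g^*$ at the ends of chains of random perturbations of the operator. Each link of a chain reduces the signal by a constant factor, but reduces the information by a factor of about $(N_0/N)^{2\beta+1}$.

In this subsection $N$ is a power of two, $H=H_N=\lfloor N^\alpha/2\rfloor$ and $\delta_N=N^{-\gamma/(2\kappa-1)}$. Note that $H\le\delta_N^{-2\rho}$ and $\alpha<2\gamma$. Call a linear map $W:\mathbb R^H\to V_{2N}$ *flat* if
$$\|Wt\|_\infty+N^\beta\|A_0Wt\|_\infty\le\sqrt H\,(\log N)\,|t|\qquad\text{for all }t\in\mathbb R^H.$$

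**Lemma 3.** *Let $I_1,\dots,I_H$ be sets of $K$ integers in $(N,2N]$, each integer belonging to at most $M$ of them. Let $W$ have columns $w_h=K^{-1/2}\sum_{l\in I_h}s_{hl}\phi_l$, where the $s_{hl}$ are independent uniform signs. With probability at least $1-1/N$, for all $t$,*
$$\|Wt\|_\infty+N^\beta\|A_0Wt\|_\infty\le C\sqrt{MN\log N/K}\;|t|.$$

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-1/(2N)$,
$$w_h(x)^2\le CK^{-1}\log N\sum_{l\in I_h}\phi_l(x)^2$$
for all $h$ and all $x$ in the finite set given by (S) for $V_{2N}$. Sum over $h$, then use (2.1), Cauchy–Schwarz and (S). The same argument applies to $A_0w_h=K^{-1/2}\sum_ls_{hl}b_l\psi_l$, since $|b_l|\le QN^{-\beta}$. ∎

**Step 1: the class.** For each $N\ge N_{\min}$, choose $H$ disjoint sets of $\lfloor N/(2H)\rfloor$ integers in $(3N/2,2N]$. If $N_{\min}$ is large, Lemma 3 with $M=1$ provides orthonormal functions $\chi_1,\dots,\chi_H$, built on these sets, that are the columns of a flat map. Let $\mathcal U_N$ be the ball of radius $\delta_N$ in their span, and put
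$$\mathcal U=\bigcup_{N\ge N_{\min}}\mathcal U_N,\qquad\mathcal G=\big\{g_u=\tfrac12+u+\|u\|^{2\kappa}:\ u\in\mathcal U\big\}.$$

On $\mathcal U_N$ we have $\|u\|_\infty\le\delta_N^{1-\rho}\log N\le1/4$ if $N_{\min}$ is large, so $g_u$ takes values in $[0,1]$. The map $u\mapsto\|u\|^{2\kappa}$ is $1$-Lipschitz on $\mathcal U$, and $\mathcal U$ is orthogonal to the constants. Hence
$$\|\ell(g_u)-\ell(g_{u'})\|^2=2\|g_u-g_{u'}\|^2\le4\|u-u'\|^2.\tag{6.4}$$
The set $\mathcal U$ is covered by $1+\sum_{N:\delta_N>\varepsilon}(3\delta_N/\varepsilon)^{H_N}$ balls of radius $\varepsilon$. The logarithm of this number is at most $2\sum_{N:\delta_N>\varepsilon}\delta_N^{-2\rho}\log(3\delta_N/\varepsilon)\le C\varepsilon^{-2\rho}$, because the $\delta_N$ form a geometric sequence. So (C) holds.

**Step 2: the hypotheses.** Let $k=\lceil\sqrt\Delta\rceil$. Let $N$ be the smallest power of two above $C_*(N_0\wedge N_1)e^{2k}$, where the constant $C_*\ge1$ is fixed in Step 4.

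If $k\ge1$, then $N_1>N_0$, which forces $2\gamma+\alpha<1$. As $\alpha<2\gamma$, this gives $\alpha<1/2<\beta$. In that case we also have $\Delta\le\log m\le(2\beta+1)\log N$. Thus $k\le C\sqrt{\log N}$ in all cases. Below, $o(1)$ refers to $\bar n\to\infty$, which implies $N\to\infty$.

If $k\ge1$, choose disjoint sets $L_1,\dots,L_k$ of $K=\lfloor N/(2k)\rfloor$ integers in $(N,3N/2]$. A *configuration* consists of signs $s_{hl}$ and $\sigma_h$, for $h\le H$ and $l\in\bigcup_iL_i$. It defines maps $W_1,\dots,W_{k+1}$ on $\mathbb R^H$, with columns
$$w_{ih}=K^{-1/2}\sum_{l\in L_i}s_{hl}\phi_l\quad(i\le k),\qquad w_{k+1,h}=\sigma_h\chi_h.$$
Their ranges are orthogonal, and $W_{k+1}$ is a flat isometry.

Call the configuration *good* if, for every $i\le k$, $W_i$ is flat and $\|W_i^*W_i-I\|\le C\sqrt{H/K}$. By Lemma 3 with $M=H$, and by (6.2), a uniform configuration is good with probability $1-o(1)$. Our prior is the uniform law on good configurations.

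Put $t_1=H^{-1/2}(1,\dots,1)$ and $t_{i+1}=W_i^*W_it_i$. Since $k\sqrt{H/K}=o(1)$, good configurations satisfy $\max_i|t_i-t_1|=o(1)$ and $\max_i\|W_i\|\le1+o(1)$. Let $\zeta=2^{-\beta-3}$, let $\iota=\mathbf 1\{m<n\}$, and let $\eta\in(0,1]$ be a small constant. Define
$$U=\zeta\sum_{i=1}^kW_{i+1}W_i^*+\iota N^{-\gamma}(W_1t_1)\otimes\phi_2,\qquad A=A_0(I-U),$$
$$\mathbb P(Y=1)=\tfrac13,\qquad f_0=1,\qquad f_1=1+\eta\phi_2+\eta N^{-\gamma}\sum_{i=1}^{k+1}\zeta^{i-1}W_it_i.$$
The sum telescopes under $I-U$, so that
$$Af_0=A_01,\qquad Af_1=A_0\big(1+\eta\phi_2+(1-\iota)\eta N^{-\gamma}W_1t_1\big).\tag{6.5}$$

**Step 3: the hypotheses belong to the model.** Fix a good configuration. We have $\|f_1\|_\gamma\le1+C\eta$ and, by flatness, $\|f_1-1\|_\infty\le C\eta+CN^{-\gamma}\sqrt H\log N$. Since $\alpha<2\gamma$, the function $f_1$ is a density satisfying (R) when $\eta$ is small.

By orthogonality of the ranges, $\|\sum_iW_{i+1}W_i^*\|\le2$. This operator involves only indices in $(N,2N]$. Hence $\|U\|\le1/2$ and
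$$\|Uu\|_{-\beta}\le N^{-\beta}\big(2\zeta(2N)^\beta+2^{\beta+1}N^{-\gamma}\big)\|u\|_{-\beta}\le\tfrac12\|u\|_{-\beta}.$$
As $A_0\in\mathcal A(\beta,Q/2)$, the norm inequalities of Definition 1 hold for $A$.

The kernel of $A_0U$ integrates to zero in $z$, because the range of $U$ is orthogonal to the constants. By flatness and Cauchy–Schwarz, this kernel is bounded by
$$kN^{-\beta}H\log^2N+CN^{-\beta-\gamma}\sqrt H\log N=o(1).$$
Thus $A$ is a Markov operator with $a_*/2\le a\le Q$, and (A) holds.

Put $v=\eta N^{-\gamma}\zeta^kW_{k+1}t_{k+1}$. For $u\in\mathcal U$ we have $\langle u,f_1\rangle=\langle u,v\rangle$, and a direct computation gives
$$R(g_u)=\tfrac12+\tfrac13\big(\|u\|^{2\kappa}-\langle u,v\rangle\big).$$
Over all of $L_2(\nu)$, the right-hand side is minimal at $u^*=(\|v\|/2\kappa)^{1/(2\kappa-1)}v/\|v\|$, which lies in $\mathcal U_N$. The parallelogram identity and convexity give
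$$\Big\|\frac{u+u^*}2\Big\|^{2\kappa}+\Big\|\frac{u-u^*}2\Big\|^{2\kappa}\le\frac{\|u\|^{2\kappa}+\|u^*\|^{2\kappa}}2.$$
Comparing the values at $u^*$ and at $(u+u^*)/2$, we obtain
$$\mathcal E(g_u)\ge\tfrac13\,2^{1-2\kappa}\|u-u^*\|^{2\kappa}.\tag{6.6}$$
Together with (6.4), this proves (M) with $\kappa_0=24$. Finally, with $\delta=(\eta N^{-\gamma}\zeta^k/2\kappa)^{1/(2\kappa-1)}$, the bound $|t_{k+1}-t_1|=o(1)$ gives, uniformly over good configurations,
$$\Big\|u^*-\delta H^{-1/2}\sum_h\sigma_h\chi_h\Big\|=o(\delta).\tag{6.7}$$

**Step 4: the signs cannot be recovered.** We adapt the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). In our model each observation depends on all the edges of the graph, so we prove the comparison that we need.

**Lemma 4.** *If $C_*$ and $\bar n$ are large enough, then for each $h$, every estimator of $\sigma_h$ errs with probability at least $1/4$ under the prior.*

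*Proof.* Fix $h$, and give the estimator the collection $\Xi$ of all signs with first index $h'\ne h$.

Consider the graph with layers $L_0=\{o\}$, $L_1,\dots,L_k$ and $L_{k+1}=\{*\}$, in which consecutive layers are completely connected. The vertices $o$, $l$ and $*$ carry the signs $+1$, $s_{hl}$ and $\sigma_h$. For an edge $e$, let $\tau_e$ be the product of the signs at its ends. Put $\varphi_l=K^{-1/2}\phi_l$ and $\varphi_*=\chi_h$.

Given $\Xi$, the density of one observation $O$ is a fixed function plus $\sum_e\tau_e\theta_e$. For a calibration pair, with each edge written from the lower layer to the higher one,
$$\theta_{(o,l')}=-\iota N^{-\gamma}H^{-1/2}A_0\varphi_{l'}\otimes\phi_2,\qquad\theta_{(l,l')}=-\zeta\,A_0\varphi_{l'}\otimes\varphi_l\quad(l\ne o).$$
For a labeled observation, (6.5) shows that only the edges at $o$ contribute, with
$$\theta_{(o,l')}(z,y)=\tfrac13(1-\iota)\eta N^{-\gamma}H^{-1/2}A_0\varphi_{l'}(z)\,\mathbf 1\{y=1\}.$$
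In both cases the $\theta_e$ are orthogonal, since $A_0$ is diagonal. For good configurations the density is at least $a_*/6$. If $m=\infty$, then $k=\iota=0$ and $A=A_0$, so only labeled observations need be considered.

Let $\pi_e=12\|\theta_e\|^2/a_*$, so that $\sum_e\pi_e\le C(k+1)N^{-2\beta}\le1$. Define a substitute observation $O'$ as follows. Independently of everything else, it selects the edge $e$ with probability $\pi_e$ and reveals $(e,\tau_e)$. With the remaining probability it reveals nothing.

Consider any law on good configurations under which $\Xi$ is constant, and write $I(\cdot\,;\cdot)$ for mutual information. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, and then using Pinsker's inequality, we get
$$I(\sigma_h;O)\le\frac6{a_*}\sum_e\|\theta_e\|^2\,\mathbb E\big(\mathbb E[\tau_e\mid\sigma_h]-\mathbb E\tau_e\big)^2\le\sum_e\pi_e\,I(\sigma_h;\tau_e)=I(\sigma_h;O').$$
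The observations are independent given the configuration. We may therefore apply this inequality to the conditional law given $\Xi$ and all the other observations, original or substituted. Replacing the observations one at a time, we find that the conditional entropy of $\sigma_h$ given $\Xi$ and the data is at least its conditional entropy given $\Xi$ and the substitutes.

We next bound the probability that the revealed edges connect $o$ to $*$. The expected number of times that an edge is selected is at most $\lambda_0/|L_1|$ for an edge at $o$. It is at most $\lambda_1/(|L_i||L_{i+1}|)$ for an edge between $L_i$ and $L_{i+1}$, $i\ge1$. Here
$$\lambda_0=C\bar nN^{-2\beta-2\gamma}/H,\qquad\lambda_1=CmN^{-2\beta}.$$
Each substitute selects at most one edge. So the probability that given distinct edges are all revealed is at most the product of these expectations.

The choice of $N$ and $k$ gives
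$$\lambda_0\le C(N_1/N)^{2\beta+2\gamma+\alpha}\le CC_*^{-1}e^{(2\beta+1)k^2}.$$
If $k=0$, the connection probability is at most $\lambda_0\le C/C_*$. If $k\ge1$ and $C_*$ is large, we also have
$$2\lambda_1/K\le Ck(N_0/N)^{2\beta+1}\le\tfrac12e^{-(2\beta+1)k}.$$
A self-avoiding path from $o$ to $*$ has $j\ge k$ interior vertices, and there are at most $K(2K)^{j-1}$ such paths. The connection probability is thus at most
$$\sum_{j\ge k}K(2K)^{j-1}\,\frac{\lambda_0}K\Big(\frac{\lambda_1}{K^2}\Big)^{j-1}\frac{\lambda_1}K\le\lambda_0\Big(\frac{2\lambda_1}K\Big)^k\le\frac C{C_*}.$$
These constants $C$ do not depend on $C_*$. We fix $C_*$ so that the connection probability is at most $1/20$.

The substitutes are defined for every configuration, good or not. If $o$ and $*$ are not connected, flipping all signs in the component of $*$ changes $\sigma_h$, and preserves $\Xi$ and everything revealed. Under the uniform law on all configurations, any guess based on $\Xi$ and the substitutes therefore errs with probability at least $19/40$. Under the prior, it errs with probability at least $19/40-o(1)\ge0.45$.

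The binary entropy at $x$ is at least $2\log2\cdot\min(x,1-x)$. So the conditional entropy of $\sigma_h$ is at least $0.9\log2$ given $\Xi$ and the substitutes, and hence also given $\Xi$ and the data. The binary entropy at $1/4$ is below $0.82\log2$, and Fano's inequality concludes. ∎

**Step 5: conclusion.** Given an estimator $g_{\hat u}\in\mathcal G$, let $\hat\sigma_h$ be the sign of $\langle\hat u,\chi_h\rangle$. Then
$$\Big\|\hat u-\delta H^{-1/2}\sum_h\sigma_h\chi_h\Big\|^2\ge\frac{\delta^2}H\sum_h\mathbf 1\{\hat\sigma_h\ne\sigma_h\}.$$
Lemma 4 and (6.7) give $\mathbb E\|\hat u-u^*\|^2\ge\delta^2/9$ under the prior. By (6.6) and Jensen's inequality, the Bayes risk is at least $c\delta^{2\kappa}$. Since $N\le2C_*(N_0\wedge N_1)e^{2k}$ and $k\le1+\sqrt\Delta$, this is at least $c(N_0\wedge N_1)^{-p}e^{-C\sqrt\Delta}$. ∎

### 6.4. Proof of Lemma 1

Fix $y$ and an admissible $N$. We have $d_0\le1<d_1$ and $d_T=N$. For $j\ge1$ and large $\bar n$,
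$$d_j\le D_j\le2d_j,\qquad n_j\ge cnd_j/N,\qquad m_j\ge cmd_j/N.\tag{6.8}$$
Let $K_j=Q^{-1}A_j\Lambda$, acting on $V_{D_j}$. By (2.2), its singular values lie in $[1/(2Q^2),1]$. Hence $\|K_j\|\le1$ and $\|I-K_j^*K_j\|\le\vartheta$.

**The bias.** Let $u_j=\mathbb E\hat u_j$, $v_j=\Lambda^{-1}u_j$ and $v^*=\Lambda^{-1}F_y$. The three batches of step $j$ are independent of each other and of $\hat u_{j-1}$. Taking expectations in (2.3) therefore gives
$$v_j=v_{j-1}+K_j^*(Q^{-1}\mu_j-K_jv_{j-1}).$$
By (R), $\|F_y-\Pi_{D_j}F_y\|\le Ld_j^{-\gamma}$. Thus $\|v^*-\Pi_{D_j}v^*\|\le Ld_j^{-\beta-\gamma}$ and, by (2.2), $\|Q^{-1}\mu_j-K_j\Pi_{D_j}v^*\|\le Ld_j^{-\beta-\gamma}$. Since $v_{j-1}\in V_{D_j}$, it follows that
$$\|v_j-v^*\|\le\vartheta\|v_{j-1}-v^*\|+2Ld_j^{-\beta-\gamma}.$$
The numbers $x_j=d_j^{\beta+\gamma}\|v_j-v^*\|$ satisfy $x_0\le L$ and $x_j\le e^{-\theta}x_{j-1}+2L$, so they are bounded. Consequently, for $j\ge1$,
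$$\|u_j-F_y\|\le Cd_j^{-\gamma},\qquad\|u_{j-1}\|\le C,\qquad\|\mu_j-A_ju_{j-1}\|\le Cd_j^{-\beta}.\tag{6.9}$$
The case $j=T$ is the first claim of the lemma.

**Gaussian domination.** Let $\xi$ be a random vector in a Euclidean space $V$, and let $G$ be standard Gaussian in $V$. Denote by $[\xi]$ the smallest constant such that $|||S(\xi)|||\le[\xi]\,|||S(G)|||$ for all seminorms $S$. It satisfies the triangle inequality.

If $\xi$ is centered Gaussian with covariance at most $\sigma^2I$, then $[\xi]\le\sigma$. Indeed, $\sigma G$ has the law of $\xi$ plus an independent centered vector, and Jensen's inequality applies. It follows that, for every deterministic linear map $M$ between Euclidean spaces,
$$[M\xi]\le\|M\|\,[\xi].\tag{6.10}$$
Taking for $S$ the Euclidean norm, and using the moments of the $\chi^2$ law, we also get
$$(\mathbb E\|\xi\|^q)^{1/q}\le\sqrt{\dim V+q}\;[\xi].\tag{6.11}$$

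**Lemma 5.** *Let $\xi_1,\dots,\xi_s$ be i.i.d. in $V$, with average $\bar\xi$, and let $\dim V\le e^q$. Suppose that $\mathbb E\langle\xi_1,v\rangle^2\le\sigma^2\|v\|^2$ for all $v$, and that $\|\xi_1\|^2\le b\sigma^2$. Then*
$$[\bar\xi-\mathbb E\xi_1]\le C\sigma s^{-1/2}(1+bq/s)^{1/2}.$$

*Proof.* Let $g_i$ be independent standard Gaussian variables. Symmetrization and Jensen's inequality give
$$|||S(\bar\xi-\mathbb E\xi_1)|||\le\sqrt{2\pi}\;\Big|\Big|\Big|S\Big(s^{-1}\sum_ig_i\xi_i\Big)\Big|\Big|\Big|.$$
Given the $\xi_i$, the last vector is Gaussian with covariance $\hat\Sigma/s$, where $\hat\Sigma=s^{-1}\sum_i\xi_i\otimes\xi_i$. The right-hand side is therefore at most $\sqrt{2\pi/s}\,(\mathbb E\|\hat\Sigma\|^{q/2})^{1/q}\,|||S(G)|||$.

By (6.1), $\|\hat\Sigma\|$ is stochastically smaller than $e^2\sigma^2+b\sigma^2s^{-1}(q+E)$, where $E$ is a standard exponential variable. Hence $(\mathbb E\|\hat\Sigma\|^{q/2})^{2/q}\le C\sigma^2(1+bq/s)$. ∎

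We apply Lemma 5 to three families of vectors:
$$\mathbf 1\{Y_i=y\}\Psi_j(Z_i),\qquad u(X_i')\Psi_j(Z_i'),\qquad r(Z_i')\Phi_j(X_i'),$$
where $u\in V_{D_j}$ and $r\in\tilde V_{JD_j}$. Since $a\le Q$, we can take $\sigma^2=Q$, $Q\|u\|^2$ and $Q\|r\|^2$ respectively. By (2.1), we can take $b=Cd_j$ in the first case and $b=Cd_j^2$ in the others. Admissibility and (6.8) give $bq/s\le C$ each time.

If $u$ and $r$ are random but independent of the batch concerned, conditioning on them yields
$$[\hat\mu_j-\mu_j]\le\frac C{\sqrt{n_j}},\quad[(\hat A_j-A_j)u]\le\frac{C(\mathbb E\|u\|^q)^{1/q}}{\sqrt{m_j}},\quad[(\check A_j-A_j)^*r]\le\frac{C(\mathbb E\|r\|^q)^{1/q}}{\sqrt{m_j}}.\tag{6.12}$$

**The fluctuations.** Put $e_j=\Lambda^{-1}(\hat u_j-u_j)$ and
$$\xi_j=(\hat\mu_j-\mu_j)-(\hat A_j-A_j)\hat u_{j-1},\qquad\hat r_j=\hat\mu_j-\hat A_j\hat u_{j-1}.$$
Then $\hat r_j=(\mu_j-A_ju_{j-1})-QK_je_{j-1}+\xi_j$, and (2.3) becomes
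$$e_j=(I-K_j^*K_j)e_{j-1}+Q^{-1}K_j^*\xi_j+Q^{-2}\Lambda(\check A_j-A_j)^*\hat r_j.$$

Let $\varepsilon_j=(n_j\wedge m_j)^{-1/2}$ and $t_j=d_j^\beta\sqrt{(d_j+q)/m_j}$. By (6.9) and (6.11),
$$(\mathbb E\|\hat u_{j-1}\|^q)^{1/q}\le C+Cd_j^\beta\sqrt{d_j+q}\,[e_{j-1}],$$
$$(\mathbb E\|\hat r_j\|^q)^{1/q}\le Cd_j^{-\beta}+C\sqrt{d_j+q}\,\big([e_{j-1}]+[\xi_j]\big).$$
The vector $\hat u_{j-1}$ is independent of $\hat A_j$, and $\hat r_j$ is independent of $\check A_j$. So (6.10) and (6.12) give
$$[\xi_j]\le C\big(\varepsilon_j+t_j[e_{j-1}]\big),\qquad[\Lambda(\check A_j-A_j)^*\hat r_j]\le C\big(\varepsilon_j+t_j[e_{j-1}]+t_j[\xi_j]\big).$$
Since $\vartheta\ge3/4$, we conclude that
$$[e_j]\le(1+Ct_j)^2\big(\vartheta[e_{j-1}]+C\varepsilon_j\big).$$

We have $e_0=0$ and $\vartheta\le e^{-\theta}$, and (6.8) gives $\varepsilon_j\le C\bar n^{-1/2}e^{\theta(T-j)/2}$. Iterating,
$$[e_T]\le C\prod_{j=1}^T(1+Ct_j)^2\sum_{j=1}^T\vartheta^{T-j}\varepsilon_j\le\frac C{\sqrt{\bar n}}\prod_{j=1}^T(1+Ct_j)^2.$$

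It remains to bound the product. Since $d_j+q\le2N$, (6.8) gives
$$t_j\le C(N/N_0)^{\beta+1/2}e^{-\theta(\beta-1/2)(T-j)}.$$
This bound exceeds $1$ for at most $C(1+\log_+(N/N_0))$ indices, and for each of them $\log(1+Ct_j)\le C(1+\log_+(N/N_0))$. The other $t_j$ are dominated by a geometric series with bounded sum. The product is therefore at most $C\exp(C_1\log_+^2(N/N_0))$.

Finally, $\hat F_{N,y}-\mathbb E\hat F_{N,y}=\Lambda e_T$, and $[\Lambda e_T]\le N^\beta[e_T]\le Cs_N$ by (6.10). ∎
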